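# On the Price of Choosing a Kernel from Unequally Spaced Data

Claude

*Autonomous unpublished manuscript*

## Summary

The best kernel for estimating a regression function depends on that function. We determine how closely its finite-sample risk can be approached from the data. The function is assumed only to be bounded, the spacings are of order $1/n$, the errors are sub-Gaussian with known variance, and kernels are averaged over half a mean spacing. Beyond a factor arbitrarily close to one, the worst-case addition to the mean square error has exact order $(\log n/n)^{1/2}$ for the Priestley–Chao weights. It has exact order $(\log n/n)^{2/3}$ when the weights are divided by their sum, provided that sum is bounded away from zero. For normalized weights and monotone kernels it is $O(\log^8 n/n)$, so the best such kernel is matched asymptotically for every nonconstant continuous function. The upper bounds rest on an inequality for averages of linear estimates which need not commute.

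*Keywords*: NONPARAMETRIC REGRESSION; CHOICE OF KERNEL; UNEQUAL SPACING; ORACLE INEQUALITIES; MODEL AVERAGING

## 1. Introduction

A kernel estimate of a regression function $g$ requires a weight function and a bandwidth. For the estimate of Priestley and Chao (1972) at equally spaced points, Benedetti (1977) showed that the quadratic kernel of Epanechnikov (1969) minimizes an asymptotic expression for the mean square error. She cautioned that in finite samples the best kernel may depend on $g$, and she called for rules to choose the bandwidth. It is natural to ask whether the data can make both choices, at unequally spaced points, as well as someone who knows $g$.

Much is known when the choice is restricted. Rice (1984) and Härdle and Marron (1985) treat the bandwidth of a given kernel. Kneip (1994) and Bellec and Yang (2019) treat ordered families of smoothers, Cavalier and Tsybakov (2001) monotone Fourier weights, and Halconruy and Marie (2020) finite collections of kernels. Harchaoui *et al.* (2018) compete with unknown filters on a regular grid, up to factors involving $\log n$ and the size of the filter.

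For kernels of arbitrary shape at irregular points, the closest results we know concern convex aggregation (Juditsky and Nemirovski, 2000; Tsybakov, 2003; Bellec, 2018). They give an additional mean square error of order $(\log n/n)^{1/2}$.

In this paper we show, under the conditions of Section 2, that this order cannot be improved for the original Priestley–Chao weights. Normalizing the weights changes the exact exponent from $1/2$ to $2/3$. For normalized monotone kernels the price is nearly parametric.

## 2. The Priestley–Chao Estimate and its Ideal Risks

Let $Y_i=g(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where $n\ge3$ and $0=x_0<x_1<\dots<x_n=1$. Put $\delta_i=x_i-x_{i-1}$. The errors are i.i.d. with zero mean and known variance, which we take to be one. For a fixed $B\ge12$ we assume

$$\text{(a) } \frac1{Bn}\le\delta_i\le\frac Bn;\qquad \text{(b) } |g|\le B;\qquad \text{(c) } E\exp(\varepsilon_i^2/B^2)\le2. \tag{1}$$

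We write $\ell=\log n$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $B$.

Functions are identified with their vectors of values at the design points. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The risk of an estimate is $R(\hat g,g)=E\|\hat g-g\|^2$, which is $n$ times its average mean square error. A linear estimate $AY$ has risk

$$R(A,g)=\|(I-A)g\|^2+\|A\|_F^2 .$$

A *kernel* is any symmetric probability density $K$, the bandwidth being absorbed in $K$. Put

$$k(u)=2n\int_{u-1/(4n)}^{u+1/(4n)}K(v)\,dv,\qquad (P_K)_{ij}=\delta_j\,k(x_i-x_j).$$

Then $P_KY$ is the Priestley–Chao estimate with weight function $k$. Some such averaging is needed. Without it, whenever the distances $|x_i-x_j|$ are distinct, $K$ could give a separate weight to each pair of points.

Let $s_i$ be the $i$th row sum of $P_K$. The normalized weights are $Q_K=\operatorname{diag}(s_i)^{-1}P_K$. We consider three ideal risks:

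* $R_P(g)=\inf R(P_K,g)$, over all kernels;
* $R_Q(g)=\inf R(Q_K,g)$, over all kernels with $\min_i s_i\ge1/B$;
* $R_D(g)=\inf R(Q_K,g)$, over all kernels nonincreasing on $(0,\infty)$.

Each infimum is taken with $g$ and the design known. The rows of $Q_K$ sum to one, so $R_Q\geq 1$ and $R_D\ge1$. Table 1 lists the results.

TABLE 1

*Mean square error to be added to $(1+\eta)$ times the ideal one, for fixed $\eta>0$, in the worst case under (1)*

| Weights | Kernels | Additional error | Status |
|---|---|---|---|
| Priestley–Chao | all | $(\log n/n)^{1/2}$ | exact order |
| Normalized | all with $\min s_i\ge 1/B$ | $(\log n/n)^{2/3}$ | exact order |
| Normalized | monotone | $\log^8n/n$ | upper bound |

Section 3 proves a general inequality, which Section 4 applies to kernels. Section 5 gives the lower bounds, and the final section treats monotone kernels.

## 3. Averages of Linear Estimates

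Two lemmas are needed. The first is a form of the $Q$-aggregation inequality of Dai *et al.* (2014) and Bellec (2018), and we include its proof for completeness.

**Lemma 1.** Assume (1c). Let $T_j$ be a finite list of $n\times n$ matrices with $\|T_j\|\le C$, and let the costs $c_j\ge0$ satisfy $\sum e^{-c_j}\le1$. There is an estimate $\hat g$ such that, for all $g$,

$$R(\hat g,g)\le\min_j\{R(T_j,g)+C'(1+c_j)\},$$

where $C'$ depends only on $B$ and $C$.

*Proof.* Put $f_j=T_jY$, and $f_p=\sum p_jf_j$ for a probability vector $p$. For a constant $\beta$ chosen below, let $\hat p$ minimize

$$\Phi(p)=\tfrac12\|Y-f_p\|^2+\sum_jp_j\{\tfrac12\|Y-f_j\|^2+2\operatorname{tr}T_j+\beta c_j\},$$

and take $\hat g=f_{\hat p}$. The value of $\Phi$ at the $i$th vertex exceeds $\Phi(\hat p)$ by at least $\frac12\|f_i-\hat g\|^2$. Expanding the squares gives

$$\|\hat g-g\|^2\le\|f_i-g\|^2+\beta c_i+\max_j(W_j-\beta c_j),$$

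where, with $\Delta=T_j-T_i$ and $F=2\Delta-\frac12\Delta^{\mathsf T}\Delta$,

$$\begin{aligned}W_j&=2\varepsilon^{\mathsf T}\Delta Y-2\operatorname{tr}\Delta-\tfrac12\|\Delta Y\|^2\\&=(\varepsilon^{\mathsf T}F\varepsilon-\operatorname{tr}F)+\varepsilon^{\mathsf T}(2I-\Delta^{\mathsf T})\Delta g-\tfrac12(\|\Delta g\|^2+\|\Delta\|_F^2).\end{aligned}$$

We apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to the first term and the sub-Gaussian tail bound to the second. With probability at least $1-4e^{-t}$, their sum is at most $C\{(\|\Delta\|_F+\|\Delta g\|)t^{1/2}+t\}$.

Hence $\Pr(W_j>\beta t)\le4e^{-t}$ for a suitable $\beta$. Summing over $j$ gives $\Pr\{\max_j(W_j-\beta c_j)>\beta t\}\le4e^{-t}$, and integration completes the proof. ∎

We shall approximate an average of matrices by the mean of a random sample of them, following Maurey (see Pisier, 1981). The difficulty is that the sample mean, although close in operator norm, may give an estimate with far greater variance. The next lemma removes the extra variance at almost no cost in bias.

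For $0<\rho\le\frac12$, split the singular value decomposition of a square matrix as $A'=A_1+A_2$. Here each singular value $s$ is replaced by $(s-\rho)_+$ in $A_1$ and by $\min(s,\rho)$ in $A_2$. Define

$$T_\rho(A')=(I-A_2)^{-1}A_1 .$$

**Lemma 2.** We have $\|T_\rho(A')\|\le2\|A'\|$. If $\|A'-A\|\le\rho$, then for every $g$

$$R\{T_\rho(A'),g\}\le(1-\rho)^{-2}\{\|(I-A')g\|^2+\|A\|_F^2\}.$$

*Proof.* We have $\|(I-A_2)^{-1}\|\le(1-\rho)^{-1}$, which gives the first claim. The identity

$$I-T_\rho(A')=(I-A_2)^{-1}(I-A')$$

bounds the bias. By Weyl's inequality, each singular value of $A'$ exceeds the corresponding one of $A$ by at most $\rho$. Thus $\|A_1\|_F\le\|A\|_F$, which bounds the variance. ∎

**Theorem 1.** Assume (1c). Let $P_1,\dots,P_M$ be $n\times n$ matrices and put $\lambda=\log(Mn)$. For a probability vector $w$ write $P=\sum w_aP_a$.

(a) Suppose $\|P_a\|\le B$ for all $a$. There is an estimate such that, for all $g$ and $w$,

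$$R(\hat g,g)\le R+C\{(R\lambda)^{2/3}+(V\lambda)^{1/2}+\lambda^2\}, \tag{2}$$

where $R=R(P,g)$ and $V=\sum w_a\|(P_a-P)g\|^2$.

(b) Suppose that each $P_a$ has nonnegative entries and row sums at most $B$. Suppose also that $\delta_i(P_a)_{ij}$ is symmetric in $i,j$, for numbers $\delta_i$ satisfying (1a). Let $S$ be the diagonal matrix of row sums of $P$. There is an estimate satisfying (2), for all $g$ and all $w$ with $S\ge I/B$, where now

$$R=R(S^{-1}P,g),\qquad V=\sum_{i,j}P_{ij}(g_i-g_j)^2 .$$

In this case, with $\bar g$ the mean of the $g_i$,

$$V\le C\|g-\bar g\|R^{1/2}. \tag{3}$$

*Proof.* (a) Put $\rho_m=C_0(\lambda/m)^{1/2}$, where $C_0\ge1$ is a large constant. For each $m\le n$ with $\rho_m\le\frac12$ and each sequence $a_1,\dots,a_m$, form $P'=m^{-1}\sum_l P_{a_l}$. Enter $T_{\rho_m}(P')$ in a list, with cost $m\log M+(m+1)\log2$. Enter also $I$, with cost $\log2$. We apply Lemma 1 to this list.

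Given $g$ and $w$, take

$$m=\lceil4C_0^2\lambda+(R^2/\lambda)^{1/3}+(V/\lambda)^{1/2}\rceil .$$

Each of $m\lambda$, $\rho_mR$ and $V/m$ is then at most a constant times the expression in braces in (2). If $m>n$, the matrix $I$, whose risk is $n$, gives (2).

Otherwise draw the $a_l$ independently from $w$. The matrix Hoeffding inequality (Tropp, 2012) states that independent centred $n\times n$ matrices $X_1,\dots,X_m$ of norm at most $b$ satisfy

$$\Pr(\|X_1+\dots+X_m\|\ge t)\le2n\exp\{-t^2/(8mb^2)\}.$$

So $\|P'-P\|\le\rho_m$ on an event of probability at least $1-1/n\ge1-\rho_m$. Also

$$E\|(I-P')g\|^2=\|(I-P)g\|^2+V/m .$$

For some outcome in the event, $\|(I-P')g\|^2$ is at most $(1-\rho_m)^{-1}$ times this expectation. By Lemma 2 the corresponding member of the list has risk at most $(1-\rho_m)^{-3}(R+V/m)$. Its cost is at most $Cm\lambda$, and (2) follows.

(b) The column sums of $P_a$ are at most $B^3$, so $\|P_a\|\le B^2$. Let $S'$ and $S_a$ be the diagonal matrices of row sums of $P'$ and $P_a$. Put $L=S-P$, $L'=S'-P'$ and $L_a=S_a-P_a$. In the list, use $T_{\rho_m}(S'^{-1}P')$ for those sequences with $S'\ge I/(2B)$.

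Apply the matrix Hoeffding inequality to both $P'-P$ and $S'-S$. If $C_0$ is large enough, then with probability at least $1-1/n$

$$S'\ge I/(2B),\qquad\|S'^{-1}P'-S^{-1}P\|\le\rho_m,\qquad\|S'^{-1}S\|\le1+\rho_m .$$

On this event $\|(I-S'^{-1}P')g\|\le(1+\rho_m)\|S^{-1}L'g\|$. Cauchy's inequality gives $\|L_ag\|^2\le B\sum_{i,j}(P_a)_{ij}(g_i-g_j)^2$, so that

$$E\|S^{-1}L'g\|^2\le\|S^{-1}Lg\|^2+B^3V/m .$$

The argument now ends as in (a). Finally, symmetry gives

$$\sum_{i,j}\delta_iP_{ij}(g_i-g_j)^2=2\sum_i\delta_i(g_i-\bar g)(Lg)_i .$$

Since $\|Lg\|\le BR^{1/2}$, this proves (3). ∎

Part (a) also applies outside kernel estimation. If every $\|P_a\|\le1$, then

$$V\le\sum_a w_a\|g-P_ag\|^2\le2g^{\mathsf T}(g-Pg)\le2\|g\|R^{1/2}.$$

This covers least squares fits of non-nested models, ridge estimates and smoothing splines. For bounded $g$ and polynomially many such estimates, the best average can therefore be matched asymptotically whenever its mean square error is of larger order than $(\log n/n)^{2/3}$.

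## 4. Choice among All Kernels

**Theorem 2.** Under (1) there are estimates $\hat g_P$ and $\hat g_Q$ such that, for every $g$,

$$R(\hat g_P,g)\le R_P+C\{(n\ell)^{1/2}+(R_P\ell)^{2/3}\},$$

$$R(\hat g_Q,g)\le R_Q+C\{(nR_Q)^{1/4}\ell^{1/2}+(R_Q\ell)^{2/3}\}.$$

*Proof.* For real $a$ put

$$k_a(u)=n\,\mathbf 1\{|u-a|\le1/(4n)\}+n\,\mathbf 1\{|u+a|\le1/(4n)\},$$

and $(P_a)_{ij}=\delta_jk_a(x_i-x_j)$. Then $P_K=\int P_aK(a)\,da$.

As $a$ varies, $P_a$ changes at no more than $4n^2$ points, so it takes at most $9n^2$ values. Its row sums are at most $1+2B$, and $\delta_i(P_a)_{ij}$ is symmetric. Both parts of Theorem 1 therefore apply, with a larger $B$ and with $\lambda\le C\ell$.

In part (a), $V\le Cn$. In part (b), $V\le C(nR)^{1/2}$ by (3). The term $\lambda^2$ is absorbed in both cases, and we take the infimum over $K$. ∎

The first bound is of the known convex aggregation type. It is included for comparison with the lower bound below.

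The proof is not confined to one dimension. Take points in $[0,1]^d$, put $\delta_i=1/n$, and average the kernels over cubes of side $b$. Suppose no such cube contains more than $Bnb^d$ design points. There are then at most $(9n^2)^d$ matrices $P_a$, with row sums at most $B$. So the second bound holds for the Nadaraya–Watson weights, with $C$ depending also on $d$. For $d\ge3$, the quantity $(\log n/n)^{2/3}$ is negligible beside the classical rate $n^{-4/(4+d)}$.

## 5. Lower Bounds

We next show that the leading remainders in Theorem 2 are unavoidable. The construction uses spacings with a periodic pattern. A kernel with the same period nearly reproduces a smooth curve carrying a small ripple, and the ripple depends on the kernel. The ideal estimate recovers the ripple at little cost, while any other estimate has to identify it from the data.

**Theorem 3.** Let the errors be standard normal, and fix $0<\alpha\le1/10$. There is $c_\alpha>0$ such that the following hold for all large even $n$ and all $r$ with $n^{1/5+\alpha}\le r\le n^{1/2}$.

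(a) For some design satisfying (1a), every estimate has

$$\sup\{R(\hat g,g):\ |g|\le B,\ R_P(g)\le r\}\ge c_\alpha(n\ell)^{1/2}.$$

(b) For some design satisfying (1a), every estimate has

$$\sup\{R(\hat g,g):\ |g|\le B,\ R_Q(g)\le r\}\ge c_\alpha(nr)^{1/4}\ell^{1/2}.$$

*Proof.* Put $N=n/2$, $H=\lfloor c_0N(r/n)^{1/4}\rfloor$ and $h=H/N$, where $c_0$ is a small constant. For large $n$ we have $n^{-1/5}\le h\le n^{-1/8}$. Let $\tau=1$ in case (a) and $\tau=h$ in case (b). Put

$$m=\lceil C_1\tau(n/\ell)^{1/2}\rceil,\qquad\zeta=10(\ell/m)^{1/2},$$

where $C_1\geq 1$ will depend on $\alpha$. Choose a prime $q$ between $mn^\alpha$ and $3mn^\alpha$. For large $n$ we have $q/H\le n^{-1/10}$, and

$$\zeta\le h\ \text{ in case (a)},\qquad\zeta^2\le h\ \text{ in case (b)}. \tag{4}$$

*The design.* Let $\chi$ be the Legendre symbol modulo $q$, altered to equal $1$ at multiples of $q$. The Legendre symbol has sum zero over a period, and autocorrelation sum $-1$ at each nonzero lag. Hence, summing over a period,

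$$\sum_i\chi(i)=1,\qquad\Big|\sum_i\chi(i)\chi(i+j)\Big|\le3\quad(j\not\equiv0). \tag{5}$$

In units of $1/(2n)$, place design points at $4i-2-\chi(i)$ and at $4i$, for $i=1,\dots,N$. Every spacing is one or three units, so (1a) holds. Call $4i/(2n)=i/N$ the *main* points. The spacing preceding the main point $i/N$ is $\omega(i)/n$, where $\omega=1+\chi/2$.

*The kernels.* Draw $a_1,\dots,a_m$ independently and uniformly from the nonzero residues modulo $q$. For $q$-periodic $f$ put

$$Uf(i)=m^{-1}\sum_lf(i+a_l),\qquad U^*f(i)=m^{-1}\sum_lf(i-a_l).$$

Let $p(j)=(q/m)\,\#\{l:a_l\equiv j\}$. Write $|f|_2$ for the root mean square of $f$ over a period. Let $\mathcal E$ be the event that

1. $|U\chi|\le\zeta$ and $|U^*\chi|\le\zeta$ everywhere;
2. $|m^{-1}\sum_l\exp(2\pi\sqrt{-1}\,ja_l/q)|\le\zeta$ for every $j\not\equiv0$;
3. $|p|_2^2\le10q/m$.

The averages in the first two conditions have expectation $O(1/q)$, and $E|p|_2^2\le2q/m$. The inequalities of Hoeffding and Markov give $\Pr(\mathcal E)\ge\frac12$ for large $n$. On $\mathcal E$, the operators $U$ and $U^*$ have norm at most $\zeta$ on functions of mean zero.

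Fix an infinitely differentiable density $\phi$ with compact support in $(0,1)$ and mean $\mu$. Let $w_j$ be the symmetric probability weights proportional to

$$\{\phi(j/H)p(j)+\phi(-j/H)p(-j)\}/(2H). \tag{6}$$

Give mass $w_j/2$ to the lag of $4j$ units. Give mass $1/(4H)$ to each of the lags $\pm(4j+2)$ with $0\le j<H$. Spread each mass uniformly over the cell of width one unit centred at its lag. This defines a kernel $K$, and we write $P=P_K$.

All lags are even, so main points are linked only to main points. The entry of $P$ from $i/N$ to $(i+j)/N$ is $w_j\omega(i+j)$.

From any design point, all lags in at least one direction remain in $(0,1]$. A main row therefore has sum at least $1/4$. From any other point, the lags $4j+2$ in that direction meet at least $H/3$ design points, so the row sum is at least $1/12$. Thus $K$ is allowed in the definition of $R_Q$. On $\mathcal E$ the variance terms satisfy

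$$\|P_K\|_F^2+\|Q_K\|_F^2\le Cn\Big(\sum_j w_j^2+H^{-1}\Big)\le Cn^\alpha/h=o(r). \tag{7}$$

*The functions.* Fix a nonzero infinitely differentiable $G$ supported in $[\frac14,\frac34]$, with $0\le G\le1$. Let $\Gamma$ be $G$ or $G'$, and let $f$ be $q$-periodic with $|f|\le1$. Write $\Gamma f$ for the vector equal to $\Gamma(i/N)f(i)$ at the main points and zero elsewhere.

Apply Poisson's summation formula on each residue class modulo $q$. Since $q/H\le n^{-1/10}$, the sum of (6) is $1+O(n^{-2})$. In the same way, at the main point $y=i/N$,

$$P(\Gamma f)=\tfrac12\{\Gamma_+(y)\,U(\omega f)(i)+\Gamma_-(y)\,U^*(\omega f)(i)\}+O(n^{-2}), \tag{8}$$

where $\Gamma_\pm(y)=\int\phi(u)\Gamma(y\pm hu)\,du$. At the other points $P(\Gamma f)=0$.

Put $f_\pm=(U\pm U^*)\chi/4$. The row sums at main points in $[\frac14,\frac34]$ are likewise $1+f_++O(n^{-2})$. Taking $f=1$ in (8) and expanding $G_\pm$, we find, uniformly over the design,

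$$PG=G(1+f_+)+\mu hG'f_-+O(h^2). \tag{9}$$

On $\mathcal E$ we have $|f_\pm|\le\zeta$. By (5), $\omega f_\pm$ has mean $O(1/q)$. Hence $|U(\omega f_\pm)|_2$ and $|U^*(\omega f_\pm)|_2$ are at most $C\zeta^2$, and (8) gives

$$\|P(\Gamma f_\pm)\|\le Cn^{1/2}\zeta^2. \tag{10}$$

In case (a) take $g=G+Gf_+$. By (9),

$$Pg-g=\mu hG'f_-+P(Gf_+)+O(h^2).$$

In case (b) take $g=G+\mu hG'f_-$. With $S$ the diagonal matrix of row sums,

$$Pg-Sg=\mu h\{P(G'f_-)-G'f_+f_-\}+O(h^2).$$

By (4) and (10), the squared bias of $P_KY$ in case (a), and of $Q_KY$ in case (b), is at most $Cnh^4$. This is at most $r/2$ when $c_0$ is small. Together with (7), this shows that the relevant ideal risk is at most $r$ on $\mathcal E$. Also $|g|\le2$ for large $n$.

*Separation.* Write $g_a$ for the vector belonging to $a=(a_1,\dots,a_m)$, and fix another sequence $a'$. Call $l$ a repeat if $a_l$ agrees, up to sign, with an earlier term of $a$ or with any term of $a'$. Given the earlier terms, this has probability at most $8m/q$. So the probability of more than $m/4$ repeats is at most

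$$2^m(8m/q)^{m/4}\le\exp(-\alpha m\ell/5).$$

With at most $m/4$ repeats, at least $m/2$ of the $a_l$ differ, up to sign, from all other terms of both sequences. The difference between the two versions of $f_\pm$ is then $(4m)^{-1}\sum_jd_j\chi(\cdot+j)$, where $\sum d_j^2\ge m/2$ and $\sum|d_j|\le4m$. By (5),

$$\Big|\sum_jd_j\chi(\cdot+j)\Big|_2^2\ge\frac m2-\frac{48m^2}q\ge\frac m4 .$$

Each of $|G|$ and $|G'|$ is bounded below on some interval, which contains many periods. It follows that $\|g_a-g_{a'}\|>2t$, where $t^2=cn\tau^2/m$.

*Conclusion.* Take as prior the law of $g_a$ given $\mathcal E$. By the last step, every ball of radius $t$ has prior mass at most $\pi_0=2\exp(-\alpha m\ell/5)$.

Unconditionally $E|f_\pm|_2^2\le C/m$, and conditioning on $\mathcal E$ at most doubles this. The mutual information $\mathcal I$ between $g$ and $Y$ therefore satisfies

$$\mathcal I\le\tfrac12E\|g-G\|^2\le Cn\tau^2/m\le Cm\ell/C_1^2 .$$

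Fano's inequality gives $\Pr(\|\hat g-g\|\le t)\le(\mathcal I+\log2)/\log(1/\pi_0)$. This is at most $\frac12$ when $C_1$ is large. The Bayes risk is thus at least $t^2/2\ge c_\alpha\tau(n\ell)^{1/2}$, which proves both parts. ∎

**Corollary 1.** Under (1), for every $\eta>0$,

$$R(\hat g_P,g)\le(1+\eta)R_P(g)+C_\eta(n\ell)^{1/2},$$

$$R(\hat g_Q,g)\le(1+\eta)R_Q(g)+C_\eta\,n^{1/3}\ell^{2/3}.$$

No estimate satisfies either inequality, uniformly under (1), with a remainder of smaller order. This remains so if $1+\eta$ is replaced by any constant.

*Proof.* The inequalities follow from Theorem 2 and Young's inequality. For the optimality of the first, use Theorem 3(a) with $\alpha=1/10$ and $r=n^{1/3}$.

For the second, use Theorem 3(b) with $\alpha=1/10$ and $r=\gamma n^{1/3}\ell^{2/3}$. The lower bound is then $c_\alpha\gamma^{1/4}n^{1/3}\ell^{2/3}$. For a small fixed $\gamma$, this exceeds twice any given multiple of $r$. ∎

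Theorems 2 and 3 also describe what happens below the critical level. Let $n$ be large and even, and let $n^{1/5+\alpha}\le r\le n^{1/3}\ell^{2/3}$. At the least favourable design, the minimax risk over $\{|g|\le B,\ R_Q(g)\le r\}$ has exact order $(nr)^{1/4}\ell^{1/2}$.

## 6. Choice among Monotone Kernels

The kernels of Section 5 oscillate. We now show that the polynomial price disappears for normalized weights when the kernel is monotone on each side of the origin, as in Benedetti's theorem on asymptotic normality.

Let $\mathcal H$ consist of $1/(2Bn)$ and the distances $|x_i-x_j|$ for $i\ne j$. For $h\in\mathcal H$ put

$$(P_h)_{ij}=\delta_jh^{-1}\mathbf 1\{|x_i-x_j|\le h\},\qquad v(h)=\sum_{i,j}(P_h)_{ij}(g_i-g_j)^2 .$$

Each row of $P_h$ has between $cnh$ and $Cnh$ nonzero entries, and its sum lies between $c$ and $C$. Let $L_h$ be the diagonal matrix of these row sums, minus $P_h$.

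**Lemma 3.** Assume (1a), and let $h,h'\in\mathcal H$.

(a) If $h\ge4B/n$, then $\|g-\bar g\|^2\le Ch^{-2}v(h)$.

(b) Let $h<h'\le(1+1/m)h$ with $m\ge1$, and put $\theta=1/m+1/(nh)$. The absolute row and column sums of $P_{h'}-P_h$ are at most $C\theta$, and

$$\|P_{h'}-P_h\|_F^2\le C\theta/h,\qquad\|(L_{h'}-L_h)g\|^2\le C\theta^2v(h').$$

*Proof.* (a) Divide the indices into at most $C/h$ consecutive blocks, of sizes between $\lfloor nh/(4B)\rfloor$ and twice that number. Points in the same or adjacent blocks are within $h$ of each other.

The total sum of squares within blocks is therefore at most $Cv(h)$. The squared differences of adjacent block means sum to at most $Cv(h)/(nh)$. By Cauchy's inequality, the squared difference of any two block means is at most $Cv(h)/(nh^2)$. This gives (a).

(b) Put $\Delta=P_{h'}-P_h$. Its entries at distance at most $h$ have modulus at most $C/(mnh)$. Each row or column has at most $C\theta nh$ other nonzero entries, of modulus at most $C/(nh)$. The claims about the sums and the Frobenius norm follow.

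Let $o_i=\sum_l(P_{h'})_{il}(g_i-g_l)^2$. If $|x_i-x_j|\le h'$, at least $cnh'$ design points $x_l$ lie within $h'$ of both $x_i$ and $x_j$. Averaging the inequality $(g_i-g_j)^2\le2(g_i-g_l)^2+2(g_j-g_l)^2$ over these points gives $(g_i-g_j)^2\le C(o_i+o_j)$. Hence

$$\|(L_{h'}-L_h)g\|^2\le C\theta\sum_{i,j}|\Delta_{ij}|(o_i+o_j)\le C\theta^2v(h').\qquad∎$$

**Theorem 4.** Under (1) there is an estimate $\hat g_D$ such that, for every $g$,

$$R(\hat g_D,g)\le R_D(g)+C\,R_D(g)^{3/4}\ell^2 .$$

If in addition $g$ is a fixed nonconstant continuous function, then along any sequence of designs satisfying (1a),

$$R(\hat g_D,g)/R_D(g)\le1+O(n^{-1/20}\log^2n).$$

*Proof.* We may suppose $n$ large. If $K$ is nonincreasing on $(0,\infty)$, so is $k$. After multiplication by a constant, which leaves $Q_K$ unchanged, $P_K$ therefore becomes

$$P=\int_0^1P_{h(t)}\,dt$$

for a nondecreasing $h(t)$ with values in $\mathcal H$. Define $S$ and $L$ as in Section 3. Put $R=R(Q_K,g)$ and $V=\int_0^1v\{h(t)\}\,dt$.

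We apply Lemma 1 to the union of two lists, adding $\log2$ to all costs. The first is the list of Theorem 1(b) for the matrices $P_h$. The second consists of the row-normalized versions of the sums $\sum_{l=1}^db_lP_{h_l}$. Here $d\le n$, $h_l\in\mathcal H$, and each $b_l\in(0,1]$ is a multiple of $n^{-3}$. These matrices have bounded norm and may be given costs $Cd\ell$.

If $R\ge n^{1/2}$, then $(nR)^{1/4}\le R^{3/4}$, and the first list gives the required bound. Suppose from now on that $R<n^{1/2}$. Note that $\|P\|_F^2\le CR$.

*Bounds on $V$.* The matrix $\int_0^{1/2}P_{h(t)}\,dt$ has row sums at least $c$, and at most $Cn\,h(\frac12)$ nonzero entries in each row. Hence $h(\frac12)\ge c/R$. Integrating Lemma 3(a) over $t>\frac12$ gives $\|g-\bar g\|^2\le CR^2V$. Combining this with (3), we obtain

$$V\le CR^3,\qquad\|g-\bar g\|^2\le CR^5. \tag{11}$$

Put $\nu=\int_0^1\{nh(t)\}^{-1}dt$. The diagonal entries of $P$ are at least $\nu/B$. By this fact and (3),

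$$n\nu^2\le CR,\qquad\nu V\le CR. \tag{12}$$

*Stratified sampling.* Let $m=\lceil R^{3/4}\rceil$. Divide $(0,1)$ into at most $Cm\ell$ intervals $J$ such that, on each of them,

* $h(t)$ varies by a factor of at most $1+1/m$;
* the length $|J|$ is at most $1/m$;
* $\int_J\{nh(t)\}^{-1}dt\le\nu/m$.

Let $h_J$ be the least value of $h$ on $J$, and put $\theta_J=1/m+1/(nh_J)$. Draw $t_J$ uniformly from $J$, independently for different $J$. Put $P'=\sum_J|J|P_{h(t_J)}$, so that $EP'=P$, and define $S'$ and $L'$ accordingly.

The variance of a random vector is half the mean squared distance between two independent copies. Lemma 3(b) therefore gives

$$\|S'-S\|\le C\sum_J|J|\theta_J\le C(m^{-1}+\nu),$$

$$E\|(L'-L)g\|^2\le C\sum_J|J|\theta_J^2\int_Jv\{h(t)\}\,dt\le C(m^{-3}+\nu/m)V,$$

$$E\|P'-P\|_F^2\le C\sum_J|J|^2\theta_J/h_J\le C(R+n\nu^2)/m .$$

In the last line we used

$$\sum_J|J|^2/h_J\le C\sum_J\Big\|\int_JP_{h(t)}\,dt\Big\|_F^2\le C\|P\|_F^2,$$

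which holds because all entries are nonnegative.

Both $S$ and $S'$ lie between $cI$ and $CI$, so

$$R(S'^{-1}P',g)\le\{1+C(m^{-1}+\nu)\}\,(\|S^{-1}L'g\|^2+\|S^{-1}P'\|_F^2).$$

We take expectations and use (11) and (12). For some outcome,

$$R(S'^{-1}P',g)\le R+C(R/m+\nu R+R^3/m^3)\le R+CR^{3/4},$$

since $\nu R\le CR^{3/2}n^{-1/2}\le CR^{1/2}$.

Rounding each $|J|$ up to a multiple of $n^{-3}$ changes $S'^{-1}P'$ by $O(n^{-2})$ in norm, and its risk by $O(1)$. The result belongs to the second list and has cost at most $Cm\ell^2$. Lemma 1 now gives the first assertion.

For a fixed nonconstant continuous $g$, we have $\|g-\bar g\|^2\ge c_gn$ for large $n$. By (11), every monotone kernel then has $R\ge c'_gn^{1/5}$. The second assertion follows. ∎

Thus, with normalized weights, the finite-sample risk of the best monotone kernel and bandwidth can be matched asymptotically for every nonconstant continuous $g$, without differentiability or equal spacing. For kernels of unrestricted shape, Corollary 1 gives the exact worst-case price.

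Three limitations should be noted. Our estimates are combinations of many linear estimates rather than single kernel estimates, and we give no efficient way to compute them. The lower bounds use designs and functions that depend on $n$, so a particular design may allow a smaller price. We do not claim that the remainder in Theorem 4 is the best possible.
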